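\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{D_{KL}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Niid}{\cN_{\mathrm{iid}}}
\newcommand{\Nex}{\cN_{\mathrm{ex}}}

\title{Safe Collaboration Is All or Nothing\\ in Personalized Federated Generative Learning}
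\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In personalized federated learning, each client wants a generative model of its own data. Call a collaborative rule \emph{safe} if its expected held-out log-likelihood, averaged over the clients, is never below that of local training, whatever the clients' laws in a prescribed class. We prove a dichotomy for every local generator with a positive density, every fixed local sample size, and every class of exchangeable laws that contains a law with a density. Either local training is the only safe rule in federations of every size, or safety is asymptotically free. In the second case there are safe rules that, as the number of clients grows, reach for every population the largest gain that any rule, safe or not, can guarantee from the law of the training sets. We identify this gain as an information projection. Every translation-equivariant generator on $\R^d$ with a positive density, such as a diffusion model trained on centered data, falls in the second case with no restriction on the clients' distributions. For such a generator and at least four samples per client, one sequence of rules strictly beats local training for all client distributions in every federation of three or more. The same sequence attains the Bayes oracle for every population of Gaussians with a common covariance, and for every finite population of linearly independent distributions. The convergence is pointwise in the population, and we do not claim that the general construction is computationally efficient.
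\end{abstract}

\section{Introduction}
\label{sec:intro}

A client with few samples may hope to train a better generative model with the help of other clients. It also takes a risk, because their distributions may have little in common with its own. Ozkara, Huang, Zhou and Diggavi \cite{adept} studied this tension through a hierarchical Bayes model. For a diffusion model with Gaussian targets, a Gaussian population and infinitely many clients, they showed that suitably tuned shrinkage improves on local training for all values of the population parameters. They also observed that the gain is largest when the heterogeneity is estimated correctly, and that a poor estimate can make collaboration harmful.

Two demands lie behind that analysis: collaboration should never hurt, and it should collect all the gain on offer. The first goes back to Stein \cite{stein} and the second to Robbins \cite{robbins}. They pull in opposite directions. Exact domination calls for cautious rules, usually derived from an identity special to one parametric family. Matching an unknown population calls for flexible rules, which usually do some harm at finite sample sizes. We ask when the two demands are compatible, for an arbitrary local generator and without a model for the data. Our main contributions are as follows.

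\smallskip
\noindent\textbf{The value of collaboration:} Section~\ref{sec:form} determines the largest gain in held-out log-likelihood that can be guaranteed from the law $\mu$ of a client's training set. It is an information projection $\Gamma(\mu)$, and it is also the supremum of a concave criterion that needs no held-out data (Proposition~\ref{prop:value}).

\noindent\textbf{An all-or-nothing law:} Suppose that the local generator has a positive density, and that some federation of some size has a safe rule other than local training. Theorem~\ref{thm:main} shows that there are then rules that strictly improve on local training for every configuration of clients and asymptotically gain $\Gamma(\mu)$ for every population. Thus any instance of Stein's phenomenon, however slight, implies that Robbins' goal can be met under exact domination. The idea is that a vanishing fraction of the clients can earn a small certified surplus, which insures a flexible rule run by all the others. Theorem~\ref{thm:finite} is the finite-sample version for a finite dictionary of guidance functions.

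\noindent\textbf{Personalized diffusion models:} Section~\ref{sec:diff} shows that the hypothesis holds, over all data distributions, for every translation-equivariant generator on $\R^d$ with a positive density. With at least four samples per client, the resulting rules attain the full Bayes oracle for an arbitrary population of Gaussian means (Corollary~\ref{cor:diff}). They stay safe at every federation size when the targets are not Gaussian at all. For general populations with finite second moments we give explicit lower bounds on the gain, under conditions met by the generator analyzed in \cite{adept}.

\smallskip
As in \cite{adept}, performance is averaged over the clients, and an individual client can lose. The local sample size is fixed, and we give no uniform rate of convergence to $\Gamma(\mu)$.

\smallskip
\noindent\textbf{Related work:} The hierarchical Bayes view of personalization is developed in \cite{framework,adept}. Later theory for personalized diffusion models bounds the error under structural assumptions: shared mixture components \cite{spire}, a shared distribution with client-specific locations \cite{pfd}, or a simple offset from a pooled score \cite{twostage}. Blanchard, Fermanian and Marienwald \cite{bfm} approach an oracle improvement for many mean vectors as the effective dimension grows.

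The closest results are in decision theory. In the Gaussian location model, Komaki \cite{komaki} and George, Liang and Xu \cite{glx} dominate the best invariant predictive density. Multiple shrinkage \cite{george} and parametric empirical Bayes rules add adaptivity while keeping exact domination; see the survey \cite{survey}. These constructions rest on Gaussian identities. Nonparametric empirical Bayes rules \cite{robbins,bg,jz} approach the Bayes oracle, with guarantees that hold up to a vanishing error. Restricted Bayes rules \cite{hl,kg} bound the worst-case harm and give up some of the gain. We know of no earlier theorem that combines exact domination with asymptotic optimality for general generators and distributions.

Several of our tools are classical. The link between superharmonic functions, transience and inadmissibility is due to Brown \cite{brown} and Eaton \cite{eaton}; see \cite{bgx,tm} for predictive densities. Lemma~\ref{lem:tilt} and Theorem~\ref{thm:equiv} adapt that mechanism, using the functional of Donsker and Varadhan \cite{dv} and the Fourier argument of Chung and Fuchs \cite{cf}. Proposition~\ref{prop:value} is an instance of information-projection duality \cite{csiszar,gd}. Lemma~\ref{lem:select} is a leave-one-out form of exponential weighting \cite{cbl}. The identifiability arguments follow Vandermeulen and Scott \cite{vs}.

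\section{Problem Formulation}
\label{sec:form}

We use the following notation.
\begin{itemize}
\item The sample space $\X$ is Polish and carries a $\sigma$-finite Borel measure $\lambda$. Densities, null sets and ``a.e.'' refer to $\lambda$ and its powers. On $\R^d$ we take Lebesgue measure.
\item A point of $\X^{n+1}$ is written $z=(x,y)$, with training set $x\in\X^n$ and test point $y\in\X$. The training sets of all clients form $\bx=(x_1,\dots,x_m)$.
\item We write $\nu(f)=\int f\,d\nu$, and $C_b$ for bounded continuous functions. Probability measures carry the weak topology.
\end{itemize}

\subsection{Safe collaboration and hierarchical Bayes}

There are $m$ independent clients. Client $i$ has $z_i=(x_i,y_i)\sim\nu_i$, and no algorithm sees $y_i$. The laws $\nu_i$ are arbitrary members of a class $\cN$. The class may be a parametric model, but our main examples are
\[
\Niid=\{P^{\otimes(n+1)}: P\text{ any distribution on }\X\},\qquad
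\Nex=\{\text{all exchangeable laws on }\X^{n+1}\}.
\]
The second contains the random ordering of any $n+1$ fixed points. A client that trains alone obtains a \emph{local generator} $K(y\mid x)$, which is the output density of any learning algorithm.

\begin{assumption}\label{ass}
The function $K$ is jointly measurable, and $K(\cdot\mid x)$ is a probability density with values in $(0,\infty)$ for every $x$. All laws in $\cN$ are exchangeable, and at least one has a density.
\end{assumption}

This assumption is in force throughout. A \emph{rule} $Q$ gives each client a probability density $Q_i(y\mid\bx)$, jointly measurable and finite. Its \emph{gain} over local training is
\[
G(Q;\nu_1,\dots,\nu_m)=\frac1m\,\E\,\ell_Q,\qquad
\ell_Q=\sum_{i=1}^m\log\frac{Q_i(y_i\mid\bx)}{K(y_i\mid x_i)} .
\]
When $\nu_i=P_i^{\otimes(n+1)}$ and the risks are finite, $G$ is the reduction in $\frac1m\sum_i\E\,\KL(P_i\|\,\cdot\,)$. This is the criterion used for diffusion models in \cite{adept}.

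\begin{definition}
A rule is \emph{safe} if, for all $\nu_1,\dots,\nu_m\in\cN$, the negative part of $\ell_Q$ is integrable and $G\ge0$. It is \emph{trivial} if $Q_i(y\mid\bx)=K(y\mid x_i)$ a.e.\ for every $i$.
\end{definition}

To measure how much a rule gains, we draw the clients from a population. Let $\cC$ be the closed convex hull of $\cN$. A \emph{population} is a law $\nu\in\cC$, and we write $G(Q;\nu)$ for the gain when all $\nu_i=\nu$. For $\Nex$ we have $\cC=\Nex$. For $\Niid$, the populations are exactly the hierarchical Bayes models
\begin{equation}\label{eq:hb}
\nu=\int P^{\otimes(n+1)}\,\Pi(dP),
\end{equation}
with $\Pi$ an arbitrary law on distributions. Indeed, these mixtures lie in $\cC$ and form a convex set. The set is closed, because tightness of the mean measures $\int P\,\Pi_k(dP)$ implies tightness of the $\Pi_k$.

\subsection{The value of collaboration}

Let $\mu$ be the law of $x$ under $\nu$, and let $\mu\otimes K$ be the law of a real training set followed by a generated point. The Bayes oracle knows $\nu$ and outputs the conditional law of $y$ given $x$. Its gain is $\KL(\nu\|\mu\otimes K)$. A federation, however large, observes only samples from $\mu$. We therefore define
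\begin{equation}\label{eq:Gamma}
\Gamma(\mu)=\inf\big\{\KL(\nu'\|\mu\otimes K):\ \nu'\in\cC\text{ has training law }\mu\big\}\in[0,\infty].
\end{equation}
If $\mu$ determines $\nu$ within $\cC$, then $\Gamma(\mu)$ is the full gain of the oracle.

To turn \eqref{eq:Gamma} into a training criterion, define the cone of \emph{guidance functions}
\[
\cG=\{g\in C_b(\X^{n+1}):\ \nu(g)\ge0\text{ for all }\nu\in\cN\}.
\]
For example, $\cG$ contains the difference between any function in $C_b$ and the same function with its arguments permuted. For $g\in\cG$ put
\begin{equation}\label{eq:phi}
\varphi_g(x)=-\log\int e^{g(x,y)}K(y\mid x)\,\lambda(dy),\qquad
F_g(y\mid x)=e^{g(x,y)+\varphi_g(x)}K(y\mid x).
\end{equation}
The guided generator $F_g$ gains $\nu(g)+\mu(\varphi_g)\ge\mu(\varphi_g)$ under every $\nu\in\cC$. So $\varphi_g$ certifies a gain, and a client can compute it from its training set and its own generator.

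\begin{proposition}[Value of collaboration]\label{prop:value}
\leavevmode
\begin{itemize}
\item[(a)] For every $m$, every rule $Q$ and every population $\nu$, we have $G(Q;\nu)\le\KL(\nu\|\mu\otimes K)$ whenever the gain is defined. Hence no rule gains more than $\Gamma(\mu)$ on all populations with training law $\mu$.
\item[(b)] There is a countable set $\cG_0\subset\cG$ such that $\Gamma(\mu)=\sup_{g\in\cG_0}\mu(\varphi_g)$ for the training law $\mu$ of every population.
\end{itemize}
\end{proposition}

See Appendix~\ref{app:value} for the proof.

\section{Safe Personalized Federated Generation}
\label{sec:safe}

\subsection{Insured guidance: \texttt{INSURE}}

Choosing a guidance function from the data can do harm. We pay for that harm with the surplus of a small safe rule.

\begin{definition}\label{def:seed}
A \emph{seed} of size $q$ is a rule $Q^\circ$ for $q$ clients, together with a measurable function $b:(\X^n)^q\to(0,1]$, such that $Q_i^\circ\ge K/2$ for all $i$ and
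\[
\E\,\ell_{Q^\circ}\ge\E\,b(\bx)\qquad\text{for all }\nu_1,\dots,\nu_q\in\cN .
\]
\end{definition}

The surplus $b$ may be extremely small. What matters is that it is positive and is a function of the training data.

\begin{algorithm}[ht]
\caption{\texttt{INSURE} Algorithm}\label{alg}
{\bf Input:} A seed $(Q^\circ,b)$ of size $q$; a number of blocks $1\le L\le m/q$; a dictionary $g_0=0,g_1,\dots,g_\kappa\in\cG$ with $\kappa\ge1$ and $\|g_k\|_\infty\le B$, where $B\ge1$.
\begin{algorithmic}[1]
\STATE Set $H=2B\sqrt{m\log(\kappa+1)}$ and $\eta=B^{-1}\sqrt{\log(\kappa+1)/m}$.
\STATE Split the first $qL$ clients into $L$ blocks of size $q$. Let $I$ be the set of remaining clients.
\STATE \textbf{In block $l$:} use the generators $Q^\circ$, and send the block's value $b_l$ of $b$ to the server.
\STATE \textbf{On client $i\in I$:} send $\varphi_{g_k}(x_i)$ for $k=0,\dots,\kappa$.
\STATE \textbf{At the server:} set $T=\sum_l b_l$. Broadcast $W=\min\{1,T/(2H)\}$ and all $S_k=\sum_{i\in I}\varphi_{g_k}(x_i)$.
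\STATE \textbf{On client $i\in I$:} form probabilities $w_{ik}\propto\exp\{\eta(S_k-\varphi_{g_k}(x_i))\}$ and set $A_i=\sum_kw_{ik}F_{g_k}(\cdot\mid x_i)$.
\STATE \textbf{On client $i\in I$:} use the generator $(1-W)K(\cdot\mid x_i)+WA_i$.
\end{algorithmic}
{\bf Output:} A personalized generator for every client.
\end{algorithm}

On \textbf{line 6} of Algorithm~\ref{alg}, a client favors the guidance functions that look good for the other clients. We will see that this costs the federation at most $H$ in total. On \textbf{line 7} the guidance is switched on only to the extent that the surplus $T$ covers that cost. When $q=1$ the algorithm uses one round of communication, and no raw data leave a client.

\begin{theorem}[Finite-sample guarantee]\label{thm:finite}
Let $Q$ be the output of Algorithm~\ref{alg}.
\begin{itemize}
\item[(a)] For all $\nu_1,\dots,\nu_m\in\cN$, we have $G(Q;\nu_1,\dots,\nu_m)\ge\E T/(2m)>0$.
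\item[(b)] For all $\nu_1,\dots,\nu_m\in\cC$ with $\E T\ge4H$,
\[
G(Q;\nu_1,\dots,\nu_m)\ \ge\ \max_{0\le k\le\kappa}\frac1m\sum_{i=1}^m\E\,\varphi_{g_k}(x_i)\ -\ \frac{H+(B+1)qL}{m}\ -\ Be^{-\E T/8}.
\]
\end{itemize}
\end{theorem}

For a fixed dictionary and a fixed population, the choice $L=\lceil H\log m\rceil$ makes the error in (b) of order $m^{-1/2}\log m$ for large $m$. We now state the main result.

\begin{theorem}[All or nothing]\label{thm:main}
Under Assumption~\ref{ass}, exactly one of the following holds.
\begin{itemize}
\item[] \textbf{Nothing.} For every $m$, every safe rule is trivial.
\item[] \textbf{All.} There are an integer $q$ and safe rules $Q^{(m)}$, $m\ge q$, such that
\begin{align}
G(Q^{(m)};\nu_1,\dots,\nu_m)&>0&&\text{for all $m\ge q$ and all }\nu_1,\dots,\nu_m\in\cN,\label{eq:safe}\\
\liminf_{m\to\infty}G(Q^{(m)};\nu)&\ge\Gamma(\mu)&&\text{for every population $\nu$, with $\mu$ its training law.}\label{eq:opt}
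\end{align}
\end{itemize}
One can take for $q$ the size of any seed, or of any federation that has a nontrivial safe rule.
\end{theorem}

By Proposition~\ref{prop:value}(a), no function of $\mu$ larger than $\Gamma$ can appear in \eqref{eq:opt}, even if \eqref{eq:safe} is dropped. Both alternatives occur; see Section~\ref{sec:ex}.

\begin{remark}
Averaging $Q^{(m)}$ over all orderings of the clients preserves \eqref{eq:safe} and \eqref{eq:opt}, by concavity of the logarithm. Under a population, every client then has the same gain. One cannot in general protect each client in every fixed configuration. Suppose that a rule never harms client~1. Fix the other clients' laws and average $Q_1$ over their data. By Jensen's inequality this gives a safe rule for a single client, whose gain is at least that of $Q_1$. If all such rules are trivial, then client~1 gains nothing whenever its law has a density.
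\end{remark}

\subsection{Proof Outline for Theorem~\ref{thm:main}}

The first task is to turn an arbitrary safe rule into a seed. We use the \emph{retraining chain} $\PP$ on $(\X^n)^q$. One step picks a client $i$ and a position $j$ uniformly, draws $y\sim K(\cdot\mid x_i)$, and replaces the $j$th point of $x_i$ by $y$. We denote the result by $\bx^{ij\leftarrow y}$. With positive probability, $qn$ steps replace every point once. Since $K>0$, the measure $\PP^{qn}(\bx,\cdot)$ therefore dominates a measure with a positive density, for every $\bx$.

\begin{lemma}[Tilting]\label{lem:tilt}
For every measurable $u:(\X^n)^q\to[1,2]$ there is a rule $D$ with $1/2\le D_i/K\le2$ such that, for all exchangeable $\nu_1,\dots,\nu_q$,
\[
\E\,\ell_D\ge q\,\E\log\frac{u(\bx)}{\PP u(\bx)} .
\]
\end{lemma}

\begin{lemma}[From a safe rule to a seed]\label{lem:seed}
If there is a nontrivial safe rule for $q$ clients, then there is a seed of size $q$.
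\end{lemma}

A safe rule need not come with any observable evidence of its gain. Its geometric mean with $K$ does, since normalizing that mean produces a surplus wherever the rule differs from $K$. Lemma~\ref{lem:tilt} then spreads the surplus over all training sets. The next two lemmas analyze lines 6 and 7 of Algorithm~\ref{alg}.

\begin{lemma}[Selection]\label{lem:select}
For all laws $\nu_i\in\cC$, the rule $A=(A_i)_{i\in I}$ satisfies
\[
\E\,\ell_A\ge\max_k\sum_{i\in I}\E\,\varphi_{g_k}(x_i)-H\ge-H .
\]
\end{lemma}

\begin{lemma}[Insurance]\label{lem:insure}
Let $A$ be any rule for the clients in $I$ that uses only their data and has $\ell_A$ integrable. Let $W\in[0,1]$ be a function of the other clients' training sets. Then the generators $(1-W)K+WA_i$ have total gain at least $\E W\cdot\E\,\ell_A$.
\end{lemma}

With $W\le T/(2H)$, the clients in $I$ lose at most $\E T/2$, while the blocks earn at least $\E T$. This gives safety for every configuration. Under a population, $T$ is of order $L$, so $W=1$ with high probability once $L\gg H$. Since $H$ is nearly $\sqrt m$, we can have $H\ll L\ll m$ while the dictionary grows to exhaust $\cG_0$. The complete proofs are in Appendix~\ref{app:safe}.

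\section{Safe Collaboration for Diffusion Models}
\label{sec:diff}

Now let $\X=\R^d$. A generator is \emph{translation equivariant} if
\[
K(y+a\mid x_1+a,\dots,x_n+a)=K(y\mid x_1,\dots,x_n)\qquad\text{for all }a\in\R^d .
\]
In this section and the next, when a single client is discussed, $x_1,\dots,x_n$ denote its points and $\bar x$ their mean. Any diffusion model becomes equivariant if $\bar x$ is subtracted before training and added back after sampling. Its density is positive if the sampler ends with a nondegenerate Gaussian step. The architecture and the optimizer play no role. The generator analyzed in \cite{adept} is $K=N(\bar x,\sigma_0^2I)$, in the limit of a long diffusion horizon.

\begin{theorem}[Equivariant generators]\label{thm:equiv}
Let $K$ be translation equivariant with a positive density. Then $K$ has a seed of size $q=\lceil3/d\rceil$ for the class $\Nex$. Hence the alternative \textbf{All} holds, with this $q$, for every class $\cN$ satisfying Assumption~\ref{ass}.
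\end{theorem}

\begin{corollary}[Safety together with the Bayes oracle]\label{cor:diff}
Let $K$ be as in Theorem~\ref{thm:equiv}, and let $Q^{(m)}$ be the rules of Theorem~\ref{thm:main} for $\Niid$. They strictly improve on local training for all distributions $P_1,\dots,P_m$ on $\R^d$ and all $m\ge\lceil3/d\rceil$. For a population \eqref{eq:hb}, the same rules satisfy the following.
\begin{itemize}
\item[(a)] Let $n\ge4$, and let $\Pi$ be any law on $\{N(\theta,\Sigma):\theta\in\R^d\}$ for some fixed $\Sigma$. Then $G(Q^{(m)};\nu)$ converges to the gain of the Bayes oracle.
\item[(b)] The same holds if $n\ge4$ and $\Pi$ is supported on finitely many linearly independent distributions.
\item[(c)] Let $n\ge2$. Suppose that $\log K(y\mid x)$ is a finite sum of $\nu$-integrable terms, each of which omits at least one of the $n+1$ points. Suppose that $\mu$ has a density, and that the conditional density $F$ of its last point given the others has $\mu(|\log F|)<\infty$. Then $\liminf_mG(Q^{(m)};\nu)$ is at least the gain of the Bayes oracle that uses $n-1$ local samples.
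\item[(d)] Let $n\ge2$, and let $\mu$ have finite second moments. Suppose that, for some $v>0$ and $\mu$-a.e.\ $x$, we have $\int e^{t\cdot(y-\bar x)}K(y\mid x)\,dy\le e^{v\|t\|^2/2}$ for all $t\in\R^d$. Put $S=\frac12\E\|x_1-x_2\|^2$ and $V=\E\|\bar x-\E\bar x\|^2$, and assume $V>0$. Then
\[
\liminf_{m\to\infty}G(Q^{(m)};\nu)\ge\frac{S^2}{2vn^2V}.
\]
\end{itemize}
\end{corollary}

The rules are not told which of these cases holds. The conditions on $K$ in (c) and (d) hold for $N(\bar x,\sigma_0^2I)$ whenever $\mu$ has finite second moments. Parts (c) and (d) also hold for the rules built for $\Nex$. Those rules improve the expected log-likelihood of a randomly held-out point, averaged over clients, on every fixed dataset.

\begin{remark}
The generators in Corollary~\ref{cor:diff} have the form $K\cdot r$ with $r$ bounded, so they can be sampled by rejection from the local model. Equivalently, one reweights the paths of the reverse diffusion by $r$ at the endpoint, as in classifier guidance. This does not change the law of the path given its endpoint, so the ELBO changes by exactly $\log r$. The gains above are therefore also gains in the ELBO, which is the training objective in \cite{adept}.
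\end{remark}

\subsection{Proofs}

We use the following standard facts \cite[Proposition 4.2.2 and Theorems 8.0.1, 9.1.5, 10.0.1, 10.4.9]{mt}. Consider a Markov kernel $\PP$ on a Euclidean space that reaches every set of positive measure from every point, and that maps laws with densities to laws with densities. Then one of two cases holds.
\begin{itemize}
\item It is \emph{transient}: the space is a countable union of sets $B_k$ with $c_k=\sup_x\sum_{t\ge0}\PP^t(x,B_k)<\infty$.
\item It is \emph{recurrent}: $\sum_t\PP^t(x,A)=\infty$ for all $x$ and all $A$ of positive measure. In this case every such $A$ is hit with probability one from a.e.\ $x$, and there is a $\sigma$-finite invariant measure equivalent to Lebesgue measure.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
These facts apply to the retraining chain for $q$ clients. Suppose first that it is transient. Put
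\[
f=\sum_{k\ge1}\frac{2^{-k}}{1+c_k}\,1_{B_k},\qquad u=1+\sum_{t\ge0}\PP^tf .
\]
Then $0<f\le1$, $1\le u\le2$ and $u-\PP u=f$ everywhere, so $\log(u/\PP u)\ge f/u\ge f/2$. Let $D$ be the rule of Lemma~\ref{lem:tilt}. By concavity of the logarithm, $Q^\circ=(K+D)/2$ and $b=f/4$ form a seed. It remains to rule out recurrence.

\emph{Step 1: an invariant measure.} Write $\bx=(s,v)$, where $v\in\R^{qd}$ lists the first point of each client and $s$ lists the other points relative to it. (For $n=1$, the variable $s$ ranges over a single point.) By equivariance, the chain commutes with translations of $v$, so $s$ is itself a Markov chain to which the facts above apply. If $\PP$ is recurrent, so is this chain, and it has an invariant measure $M_0$ equivalent to Lebesgue measure. Then $M=M_0(ds)\,dv$ is invariant for $\PP$.

\emph{Step 2: functions of small energy.} Fix $A$ with $0<M(A)<\infty$, and let $\tau\ge0$ be its hitting time. For $0<t<1$ put $\psi_t(\bx)=\E_{\bx}t^{\tau}$. Then $0\le\psi_t\le1$, and $\psi_t\le\sum_jt^j\PP^j1_A$ is $M$-integrable. By recurrence, $\psi_t\uparrow1$ a.e.\ as $t\uparrow1$. On $A$ we have $\psi_t=1$, and off $A$ we have $\psi_t=t\PP\psi_t\le\PP\psi_t$. Invariance gives
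\[
\cE(\psi_t):=\iint(\psi_t(\bx)-\psi_t(\bx'))^2\,\PP(\bx,d\bx')M(d\bx)
=2\int\psi_t(\psi_t-\PP\psi_t)\,dM\le2\int_A(1-\PP\psi_t)\,dM\to0 .
\]
Choose $t_l\uparrow1$ such that $\psi_l:=\psi_{t_l}$ satisfies $\sum_l\cE(\psi_l)<\infty$.

\emph{Step 3: a contradiction.} Let $k=qn$. By Cauchy--Schwarz and invariance, the energy for $\PP^k$ is at most $k^2\cE$. Moreover, $\PP^k$ moves $(s,v)$ to $(s',v+a)$ with density at least some $p(s,s',a)>0$. By Fubini's theorem we can fix $(s,s')$ so that $p(s,s',\cdot)$ is integrable, the functions $f_l=\psi_l(s,\cdot)$ are integrable and tend to $1$ a.e., and
\[
\int p(s,s',a)\,\|f_l(\cdot-a)-\psi_l(s',\cdot)\|_{L^2}^2\,da\to0 .
\]
Normalize $p(s,s',\cdot)$ to a probability density $p_0$, and let $a,a'$ be independent samples from it. The triangle inequality gives $\E\|f_l(\cdot-a)-f_l(\cdot-a')\|_{L^2}^2\to0$. By Plancherel's theorem,
\[
\int(1-|\hat p_0(\omega)|^2)\,|\hat f_l(\omega)|^2\,d\omega\to0 .
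\]
We have $1-|\hat p_0(\omega)|^2=\E[1-\cos(\omega\cdot(a-a'))]\ge c\min\{1,\|\omega\|^2\}$ for some $c>0$. For $\|\omega\|\le1$ this follows by restricting to $\|a-a'\|\le1$. For $\|\omega\|\ge1$ it follows from continuity and the Riemann--Lebesgue lemma. Let $\chi$ be the standard Gaussian density on $\R^{qd}$. Then, for a constant $C$,
\[
\Big(\int f_l\chi\Big)^2\le C\int\frac{|\hat\chi(\omega)|^2\,d\omega}{\min\{1,\|\omega\|^2\}}\ \int\min\{1,\|\omega\|^2\}\,|\hat f_l(\omega)|^2\,d\omega\to0,
\]
because the first integral on the right is finite when $qd\ge3$. But $\int f_l\chi\to1$ by dominated convergence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:diff}]
For (a) and (b), Theorem~\ref{thm:main} and Proposition~\ref{prop:value}(a) reduce the claim to showing that any $\Pi'$ with the same training law $\mu$ equals $\Pi$. Write $\E'$ for expectation over $P\sim\Pi'$. Since $n\ge4$, the law $\mu$ determines $\E'[P(f_1)P(f_2)P(f_3)P(f_4)]$ for all bounded measurable $f_1,\dots,f_4$.

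(a) Let $\hat P$ be the characteristic function of $P$. Then $\E'|\hat P(t)|^2=e^{-t^\top\Sigma t}$ and $\E'|\hat P(t)|^4=e^{-2t^\top\Sigma t}$. So $|\hat P(t)|^2$ has variance zero. Almost surely it equals $e^{-t^\top\Sigma t}$ for all rational $t$, and hence for all $t$. Cram\'er's theorem \cite{cramer} states that both factors of a Gaussian convolution are Gaussian. Applied to each one-dimensional projection, it gives $P=N(\theta,\Sigma)$ for some $\theta$. The law of $\theta$ is determined by the law of one sample, since the Gaussian characteristic function does not vanish.

(b) Let $P_1,\dots,P_J$ be the support of $\Pi$, and choose bounded $f_1,\dots,f_J$ with $P_j(f_k)=1\{j=k\}$. For bounded $f$, the function $\tilde f=f-\sum_kP_k(f)f_k$ has mean zero under every $P_j$, so $\E'P(\tilde f)^2=0$. Letting $f$ run over a countable determining class gives $P=\sum_kP(f_k)P_k$ almost surely. Also $\E'[P(f_j)^2P(f_k)^2]=0$ for $j\ne k$, so only one coefficient is nonzero and $P\in\{P_1,\dots,P_J\}$. The weights are $\E'P(f_k)=\Pi(\{P_k\})$.

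For (c) and (d), let $\nu'$ be any exchangeable law with training law $\mu$. We bound $\KL(\nu'\|\mu\otimes K)$ from below using Fact~\ref{fact:gibbs}, and then apply \eqref{eq:opt}.

(c) Take $r=F(y\mid x_1,\dots,x_{n-1})/K(y\mid x)$. Every term of $\log r$ involves at most $n$ points, so $\nu'(\log r)=\nu(\log r)$. This is the gain of the oracle with $n-1$ samples.

(d) Take $t=-\gamma(\bar x-\E\bar x)$ and $r=\exp\{t\cdot(y-\bar x)-v\|t\|^2/2\}$. Exchangeability gives
\[
\E_{\nu'}[(\bar x-\E\bar x)\cdot(y-\bar x)]=\tfrac1n\big(\E[x_1\cdot x_2]-\E\|x_1\|^2\big)=-S/n .
\]
Thus $\nu'(\log r)=\gamma S/n-v\gamma^2V/2$. Choose $\gamma=S/(nvV)$.
\end{proof}

\section{Examples}
\label{sec:ex}

\paragraph{Gaussian targets:} Let $K=N(\bar x,\sigma_0^2I)$, with targets $N(\theta_i,\sigma_0^2I)$ and $\theta_i\sim N(\theta_*,\sigma_*^2I)$. Local training has KL risk $d/(2n)$. The bound in Corollary~\ref{cor:diff}(d) equals
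\[
\frac d{2n}\cdot\frac{\sigma_0^2}{n\sigma_*^2+\sigma_0^2}.
\]
This is the best-case gain in \cite[Section 4]{adept}, after converting squared error per coordinate to KL divergence. It leaves risk $\frac d2h$, where $h=\sigma_*^2/(n\sigma_*^2+\sigma_0^2)$. For $n\ge4$, part (a) shows that our rules reach the smaller oracle risk $\frac d2\log(1+h)$. The difference is larger for other populations. If the means take two equally likely values at distance $R$, then as $R\to\infty$ the gain of linear shrinkage vanishes, whereas the oracle risk tends to zero.

\paragraph{An explicit seed:} For the same generator and $d\ge3$, put
\[
c(x)=\frac2{n(n+1)}\sum_{j=1}^njx_j,\qquad u(x)=1+(1+\|c(x)\|^2)^{-1/2},\qquad \tilde u(x)=\int u(x_2,\dots,x_n,y)K(y\mid x)\,dy .
\]
We have $c(x_2,\dots,x_n,y)=c(x)+2(y-\bar x)/(n+1)$, which under $K$ is an isotropic Gaussian step. The function $(1+\|c\|^2)^{-1/2}$ is strictly superharmonic on $\R^d$, so $\tilde u<u$. By exchangeability, the generator $D=K\,u(x_2,\dots,x_n,y)/\tilde u(x)$ gains exactly $\E\log(u/\tilde u)$. Hence $Q^\circ=(K+D)/2$ and $b=\frac12\log(u/\tilde u)$ form a seed of size one for $\Nex$.

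\paragraph{Probabilistic PCA:} Consider the model $N(0,UU^\top+\sigma_\epsilon^2I)$ of \cite{adept}, with $U$ on the Stiefel manifold. Let $K$ be the posterior predictive density under the uniform prior, and let $\cN$ contain the model. If the clients are drawn from that prior, any rule has gain $-\frac1m\sum_i\E\,\KL(K\|Q_i)$. A safe rule must therefore be trivial, and \textbf{Nothing} holds. The same model fitted after centering the data is equivariant, and \textbf{All} holds for it.

\paragraph{One sample per client:} For $n=1$ and $\Nex$, the infimum \eqref{eq:Gamma} runs over symmetric couplings of $\mu$ with itself. For $K=N(x,\sigma_0^2I)$, the value of collaboration is thus the cost of the symmetric static Schr\"odinger bridge from the pooled distribution to itself.

\section{Conclusion}

For generators with positive densities, requiring that collaboration never hurt on average either forbids collaboration or costs nothing asymptotically. Translation-equivariant diffusion models are in the second case for arbitrary data. Three questions remain: the optimal rate of convergence to $\Gamma(\mu)$ over natural classes of populations, the efficient computation of seeds for large neural generators, and the effect of privacy constraints on the messages of Algorithm~\ref{alg}.

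\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Proofs for the Value of Collaboration}
\label{app:value}

\begin{fact}[{See \cite[Section 1.4]{de}}]\label{fact:gibbs}
Let $\nu,\rho$ be probability measures on a Polish space. If $r\ge0$ and $\rho(r)\le1$, then $\nu(\log r)\le\KL(\nu\|\rho)$ whenever the left side is defined. It is defined, in $[-\infty,\infty)$, if $\KL(\nu\|\rho)<\infty$. For each finite $c\ge0$, the set $\{\nu:\KL(\nu\|\rho)\le c\}$ is convex and weakly compact.
\end{fact}

\begin{proof}[Proof of Proposition~\ref{prop:value}]
Put $\rho=\mu\otimes K$.

(a) We may assume $\KL(\nu\|\rho)<\infty$. The other clients' training sets are independent of $z_i$. Apply Fact~\ref{fact:gibbs} to $\nu\otimes\mu^{\otimes(m-1)}$ and $\rho\otimes\mu^{\otimes(m-1)}$ with $r=Q_i/K$, and average over $i$.

(b) Let $g\in\cG$, and let $\nu'\in\cC$ have training law $\mu$. Fact~\ref{fact:gibbs} with $r=F_g/K$ gives $\KL(\nu'\|\rho)\ge\nu'(g)+\mu(\varphi_g)\ge\mu(\varphi_g)$. So $\Gamma(\mu)\ge\mu(\varphi_g)$.

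We next construct $\cG_0$. By the Hahn--Banach theorem, every probability measure $\nu'\notin\cC$ has $\nu'(g)<0$ for some $g\in\cG$; here we absorb the separating constant into $g$. The space of probability measures is separable and metrizable, so countably many of these open half-spaces cover the complement of $\cC$. Thus there are $h_1,h_2,\ldots\in\cG$ with
\[
\cC=\{\nu':\nu'(h_k)\ge0\text{ for all }k\}.
\]
Let $\cG_0$ consist of their finite combinations with nonnegative rational coefficients, including $0$. This set does not depend on $\mu$.

If $\Gamma(\mu)=0$, take $g=0$. Otherwise fix a finite $c$ with $0\le c<\Gamma(\mu)$. Let $a_1,a_2,\ldots\in C_b(\X^n)$ determine probability measures on $\X^n$. The compact set $\mathcal B=\{\nu':\KL(\nu'\|\rho)\le c\}$ contains no law that satisfies all the closed constraints
\[
\nu'(h_k)\ge0,\qquad \nu'\big(a_k-\mu(a_k)\big)\ge0,\qquad \nu'\big(\mu(a_k)-a_k\big)\ge0\qquad(k\ge1).
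\]
By compactness, finitely many of them already exclude all of $\mathcal B$. Collect the corresponding functions in a vector $\boldsymbol f$. The compact convex set $\{\nu'(\boldsymbol f):\nu'\in\mathcal B\}$ is disjoint from the nonnegative orthant. Separating the two gives a nonnegative combination $f$ of these functions, and $\delta>0$, such that
\begin{equation}\label{eq:sep}
\nu'(f)\le-\delta\qquad\text{for all }\nu'\in\mathcal B .
\end{equation}

Let $\Lambda(s)=\log\rho(e^{sf})$. We claim that $-\Lambda(s)>c$ for some $s\ge0$. Since $\rho\in\mathcal B$, we have $\Lambda'(0)\le-\delta$. If $\Lambda'<-\delta/2$ on $[0,\infty)$, then $\Lambda\to-\infty$ and the claim holds. Otherwise $\Lambda'(s)=-\delta/2$ for some $s>0$. The law $\rho_s\propto e^{sf}\rho$ then violates \eqref{eq:sep}, so it is not in $\mathcal B$. Hence
\[
c<\KL(\rho_s\|\rho)=s\Lambda'(s)-\Lambda(s)\le-\Lambda(s),
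\]
which proves the claim.

Write $sf=g+a$, where $g$ is a nonnegative combination of the $h_k$, and $a$ is a function of $x$ with $\mu(a)=0$. By Jensen's inequality,
\[
c<-\log\rho(e^{g+a})=-\log\mu(e^{a-\varphi_g})\le\mu(\varphi_g).
\]
The map $g\mapsto\varphi_g$ is $1$-Lipschitz in the supremum norm. We can therefore make the coefficients of $g$ rational and keep $\mu(\varphi_g)>c$. Finally, let $c\uparrow\Gamma(\mu)$.
\end{proof}

\section{Proofs for Safe Collaboration}
\label{app:safe}

\subsection{Proof of Lemma~\ref{lem:tilt}}
\begin{proof}
Define
\[
\bar u_i(\bx,y)=\frac1n\sum_{j=1}^nu(\bx^{ij\leftarrow y}),\qquad
\PP_iu(\bx)=\int\bar u_i(\bx,y)K(y\mid x_i)\,\lambda(dy),\qquad
D_i=\frac{\bar u_i}{\PP_iu}\,K .
\]
Then $D_i$ is a density, $1/2\le D_i/K\le2$, and $\PP u=\frac1q\sum_i\PP_iu$. The clients are independent and $z_i$ is exchangeable, so $\bx^{ij\leftarrow y_i}$ has the same law as $\bx$. By concavity,
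\[
\E\log\bar u_i(\bx,y_i)\ge\frac1n\sum_j\E\log u(\bx^{ij\leftarrow y_i})=\E\log u(\bx),
\qquad
\sum_i\log\PP_iu\le q\log\PP u .
\]
Summing $\E\log(D_i/K)$ over $i$ gives the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:seed}}
\begin{proof}
Let $Q$ be safe and nontrivial. Put
\[
\alpha_i(\bx)=\int\sqrt{Q_i(y\mid\bx)K(y\mid x_i)}\,\lambda(dy),\qquad
R_i=\frac{\sqrt{Q_iK}}{\alpha_i},\qquad a(\bx)=-\sum_i\log\alpha_i(\bx).
\]
We have $\alpha_i>0$ because $K>0$. By Cauchy--Schwarz, $\alpha_i\le1$, with equality only if the two densities agree a.e. Thus $R$ is a rule, $a\ge0$, and $\ell_R=\frac12\ell_Q+a(\bx)$. Since $Q$ is safe, $\ell_R$ has an integrable negative part and
\begin{equation}\label{eq:geo}
\E\,\ell_R\ge\E\,a(\bx)\qquad\text{for all laws in }\cN .
\end{equation}
Since $Q$ is nontrivial, the set $E=\{a\ge c\}$ has positive measure for some $c\in(0,1]$.

Let $\tau\ge0$ be the time at which the retraining chain hits $E$. Put $w(\bx)=\E_{\bx}2^{-\tau}$ and $u=2-w$. The chain reaches $E$ with positive probability from every point, so $0<w\le1$ everywhere. Off $E$ we have $\PP w=2w$, hence $u-\PP u=w$ and
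\[
\log(u/\PP u)\ge w/u\ge w/2 .
\]
On $E$ we have $w=1$ and $\log(u/\PP u)\ge-\log2\ge-1$.

Let $D$ be the rule of Lemma~\ref{lem:tilt} for this $u$. With $\varepsilon=c/(8q)$, define
\[
Q_i^\circ=\big(\tfrac34-\varepsilon\big)K+\tfrac14R_i+\varepsilon D_i\ \ge\ K/2 .
\]
By concavity, $\ell_{Q^\circ}\ge\frac14\ell_R+\varepsilon\ell_D$. Then \eqref{eq:geo} and Lemma~\ref{lem:tilt} give
\[
\E\,\ell_{Q^\circ}\ge\E\Big[\frac a4+\frac c8\log\frac u{\PP u}\Big].
\]
The expression in brackets is at least $c/8$ on $E$ and at least $cw/16$ off $E$. So $b=cw/16$ makes $(Q^\circ,b)$ a seed.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:select}}
\begin{proof}
Write $\varphi_k=\varphi_{g_k}$, so that $|\varphi_k|\le B$. By concavity and \eqref{eq:phi},
\[
\log\frac{A_i(y_i)}{K(y_i\mid x_i)}\ge\sum_kw_{ik}\big(g_k(z_i)+\varphi_k(x_i)\big).
\]
The weights $w_{ik}$ depend only on the other clients, and $\E g_k(z_i)\ge0$. Therefore
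\[
\E\,\ell_A\ge\E\sum_{i\in I}\sum_kw_{ik}\varphi_k(x_i).
\]
Let $w_k\propto e^{\eta S_k}$ be the weights computed from all clients in $I$. Fix $i$ and consider the probabilities proportional to $w_{ik}e^{s\varphi_k(x_i)}$. They equal $w_{ik}$ at $s=0$ and $w_k$ at $s=\eta$. The derivative in $s$ of the mean of $\varphi_k(x_i)$ under them is a variance, which is at most $B^2$. Hence
\[
\sum_kw_{ik}\varphi_k(x_i)\ge\sum_kw_k\varphi_k(x_i)-\eta B^2 .
\]
The entropy of $(w_k)$ is at most $\log(\kappa+1)$, so $\sum_kw_kS_k\ge\max_kS_k-\eta^{-1}\log(\kappa+1)$. Summing over $i$,
\[
\E\,\ell_A\ge\max_k\E S_k-\eta^{-1}\log(\kappa+1)-m\eta B^2=\max_k\E S_k-H .
\]
Finally, $S_0=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:insure}}
\begin{proof}
For $r>0$ we have $\log(1-W+Wr)\ge W\log r$. So the total log-likelihood ratio is at least $W\ell_A$, and $W$ is independent of $\ell_A$.
\end{proof}

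\subsection{Proof of Theorem~\ref{thm:finite}}
\begin{proof}
The ratios $A_i/K$ lie in $[e^{-2B},e^{2B}]$, and $Q_i^\circ/K\ge1/2$. So $\ell_A$ is bounded and $\ell_Q$ is bounded below.

(a) By Definition~\ref{def:seed}, the blocks have total gain at least $\E T$. By Lemmas~\ref{lem:select} and~\ref{lem:insure}, the clients in $I$ have total gain at least $-H\,\E W\ge-\E T/2$. Also $\E T>0$, because $b>0$.

(b) Let $\gamma\in[0,B]$ be the maximum in the statement. Lemma~\ref{lem:select} gives $\E\,\ell_A\ge m\gamma-qLB-H$. The variable $T$ is a sum of independent terms in $[0,1]$, and $2H\le\E T/2$. By the Chernoff bound,
\[
\E W\ge\Pr(T\ge2H)\ge1-e^{-\E T/8}.
\]
By Lemma~\ref{lem:insure}, the clients in $I$ have total gain at least $m\gamma-mBe^{-\E T/8}-qLB-H$. Each of the other $qL$ clients has gain at least $-\log2\ge-1$. Add these bounds and divide by $m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
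\begin{proof}
The two alternatives exclude each other. Indeed, a trivial rule has gain zero when all clients have a law with a density, and $\cN$ contains such a law.

Suppose that \textbf{Nothing} fails. Lemma~\ref{lem:seed} gives a seed of some size $q$, and we use only this seed from now on. Enumerate the set $\cG_0$ of Proposition~\ref{prop:value} as a sequence, with repetitions if necessary. For $m\ge q$, let $Q^{(m)}$ be the output of Algorithm~\ref{alg} with
\[
B=1+\log m,\qquad\kappa=m,\qquad L=\min\{\lceil m^{2/3}\rceil,\lfloor m/q\rfloor\}.
\]
The dictionary consists of $0$ and the first $m$ terms of the sequence, where any term of norm greater than $B$ is replaced by $0$. Theorem~\ref{thm:finite}(a) gives safety and \eqref{eq:safe}.

Now fix a population $\nu$, and put $\beta=\mu^{\otimes q}(b)>0$. Then $\E T=L\beta$ is of order $m^{2/3}$, while $H=O(m^{1/2}\log^{3/2}m)$. So $\E T\ge4H$ for all large $m$, and both error terms in Theorem~\ref{thm:finite}(b) tend to zero. Every $g\in\cG_0$ belongs to the dictionary for all large $m$. Therefore
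\[
\liminf_{m\to\infty}G(Q^{(m)};\nu)\ge\sup_{g\in\cG_0}\mu(\varphi_g)=\Gamma(\mu),
\]
which is \eqref{eq:opt}.
\end{proof}

\end{document}
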